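# What Noise Cannot Repair: A Sharp Exponent for Lipschitz Model Errors in Variance Controlled Diffusion SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic samplers of diffusion models inject noise at an adjustable scale $\tau$, in the hope of washing out the mistakes of the network. Xue et al. bound the KL error of these samplers by an integral that discounts no mistake and is smallest at $\tau=1$. We determine how far this bound can be improved when the noise-prediction error is $L$-Lipschitz and has root mean square at most $\varepsilon$ at each noise level. We work in continuous time, with bounded data, early stopping, an exact initial law and $\varepsilon\to0$. The answer is governed by $\ell=L(1+\tau^{-2})$ and by the total injected noise $U$. We prove that: 1) if $\ell<1$, all errors are discounted exponentially; 2) if $\ell>1$, it suffices to add a permanent term $U\varepsilon^{2\ell/(\ell-1)-o(1)}$, as long as this term is at most one; 3) for every bounded data distribution, the exponent $2\ell/(\ell-1)$ cannot be increased. No constant depends on the dimension. In particular, for $1/2<L<1$ the choice $\tau=1$ can suffer permanent damage, while every sufficiently large $\tau$ suffers none.

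## 1 Introduction

A trained diffusion model [2] can be sampled with any member of a family of SDEs indexed by a noise scale $\tau$. With the exact score, all members have the same output law. With a learned score they differ, and the injected noise is commonly credited with correcting earlier errors [3].

Xue et al. [1] built *SA-Solver* on this family. They observe that more noise helps undertrained models, and their best results at large budgets often use $\tau>1$. Their guarantee for inexact scores [1, Theorem C.1] does not reflect this. It charges every error in full, however early it occurs, and it is minimized by $\tau\equiv1$. They leave the choice of $\tau$ as a question for further theory.

Their analysis of discretization assumes a Lipschitz network, but Theorem C.1 makes no quantitative use of this assumption. We ask how much of the error noise can repair once the Lipschitz constant is taken into account.

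We answer this for the continuous-time sampler, with bounded data, early stopping and an exact initial law. Let the model error be $L$-Lipschitz, with root mean square at most a small $\varepsilon$, and put

$$\ell=L(1+\tau^{-2}),\qquad \gamma(\ell)=\frac{2\ell}{\ell-1}\quad(\ell>1).$$

Our results are as follows. 1) The KL error is at most an exponentially discounted integral plus a permanent term, provided the latter is at most one. The permanent term is absent for $\ell<1$. For $\ell>1$ it grows by $\varepsilon^{\gamma(\ell)-o(1)}$ per unit of injected noise. 2) For every bounded data distribution and every $\ell>1$, an explicit model attains this exponent. 3) On a fixed range of noise levels and for $L>1$, the sampler tolerates noise scales up to $\tau=\varepsilon^{-L/(L-1)+o(1)}$ and no further. The bound of [1] is already uninformative at $\tau=\varepsilon^{-1}$.

## 2 Related Works

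**Bounds through path measures.** Theorem C.1 of [1] follows from Girsanov's theorem. It extends the case $\tau=1$ of Song et al. [4], and a similar bound appears in [5]. The closest result to ours is due to Giapitzakis, Moitra, Risteski and Rohatgi [6]. For $\tau=1$, horizon $T$ and data with Poincaré constant $C_P$, they bound the total variation error by a multiple of $\varepsilon\sqrt{1+\log(1+C_P)}+\varepsilon^2T$, plus an initialization term. Section 5.2 compares the two results.

**Forgetting of early errors.** Cao et al. [7] show that strong noise suppresses an early error at leading order, when a fixed error field is scaled to zero. Discounted bounds are known when the error is measured under the sampler's own law [8] or has small exponential moments [9, 10]. Geometric forgetting in a weighted total variation distance is proved in [11], and KL bounds that emphasize low noise levels are derived in [12]. We measure the error in $L^2$ of the true marginals, which is what training controls.

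**Negative results.** Lee, Lu and Tan [13] observed that a small error in the tails can ruin the stationary law of Langevin dynamics. High-dimensional failures are given in [14]. Our example also puts the error in the tails. The new point is that, among Lipschitz errors, this one-dimensional mechanism has the worst possible exponent in every dimension.

**Techniques.** We use the logarithmic Sobolev method for powers of a density [15, 19], and we truncate the error, an idea also used in [10]. The constant $4$ in Lemma A.2 is the critical constant known from the theory of form-bounded drifts [20]. Our main new tool is Lemma A.3, where the power varies with the height of the density.

## 3 Preliminary

As in [1], let $\boldsymbol x_t\mid\boldsymbol x_0\sim\mathcal N(\alpha_t\boldsymbol x_0,\sigma_t^2I)$ in $\mathbb R^d$ and $\lambda=\log(\alpha_t/\sigma_t)$. We use the variable $z=\boldsymbol x_t/\sigma_t$ and write $p_\lambda$ for its law. Put $m_\lambda(z)=\mathbb E[e^\lambda\boldsymbol x_0\mid z]$, so that $\nabla\log p_\lambda=m_\lambda-z$. The error of a data prediction model $\boldsymbol x_\theta$ is

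$$e_\lambda(z)=e^{\lambda}\boldsymbol x_\theta(\sigma_tz,t)-m_\lambda(z),\qquad \varepsilon_\lambda=\|e_\lambda\|_{L^2(p_\lambda)} .$$

Up to sign, this is the noise-prediction error. The variance controlled SDE of [1] becomes

$$dZ=\big[-\tau^2Z+(1+\tau^2)(m_\lambda+e_\lambda)(Z)\big]d\lambda+\sqrt2\,\tau\,dW,\qquad \lambda_0\le\lambda\le\lambda_1. \tag{1}$$

The following assumption is in force throughout.

**Assumption 3.1.** The data satisfy $e^{\lambda_1}|\boldsymbol x_0|\le B$ almost surely. The sampler starts from $p_{\lambda_0}$. The schedule $\tau(\lambda)$ is positive and piecewise constant.

**Definition 3.2.** A model is *$(L,\varepsilon)$-accurate* if $e$ is continuous in $(\lambda,z)$, each $e_\lambda$ is $L$-Lipschitz, and $\varepsilon_\lambda\le\varepsilon$ for all $\lambda$.

The derivatives of $m_\lambda$ are posterior cumulants. Hence $|m_\lambda|\le B$, $\|\nabla m_\lambda\|\le B^2$, $\|\nabla^2m_\lambda\|\le8B^3$, and all higher derivatives are bounded. In particular, a Lipschitz network has a Lipschitz error.

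Write $p=p_{\lambda_1}$ for the target and $q$ for the output law. When $e=0$, the marginals of (1) are $p_\lambda$ [1, Proposition 4.1]. In general, Theorem C.1 of [1] reads

$$\mathrm{KL}(p\|q)\le\frac14\int_{\lambda_0}^{\lambda_1}\Big(\tau+\frac1\tau\Big)^2\varepsilon_\lambda^2\,d\lambda. \tag{2}$$

We measure time by the injected noise $u=\int_{\lambda_0}^\lambda\tau^2$, whose total is $U$. Indexing everything by $u$, equation (1) is

$$dZ=\big[-Z+w_um_u(Z)+a_u(Z)\big]du+\sqrt2\,dW,\qquad w_u=1+\tau^{-2},\quad a_u=w_ue_u. \tag{3}$$

Let $C_P$ be the least constant such that $\mathrm{Var}_{p_u}f\le C_P\int|\nabla f|^2dp_u$ for all $u$ and $f$. It is at least $1$, and it is bounded in terms of $B$ alone [17].

## 4 The Error That Noise Repairs

In (3), a restoring force of slope $1$ competes with an error of slope up to $\ell$. A heuristic suggests the outcome. An error of mean square $\varepsilon^2$ can switch on at distance $R$ from the origin, where $e^{-R^2/2}\approx\varepsilon^2$. If $\ell>1$, it overtakes the restoring force at distance $\ell R/(\ell-1)$. The potential barrier up to that point has height $\ell R^2/(2(\ell-1))$, so it is crossed at rate about $\varepsilon^{\gamma(\ell)}$.

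A general error can depend on time, have a rotational part, and live on thin sets that pass close to most samples. The next theorem shows that none of this lowers the exponent.

**Theorem 4.1 (Upper bound).** *Fix $B\ge0$, $\eta>0$ and $0<L<\ell$ with $\ell\ne1$. If $\ell>1$, fix $\gamma'<\gamma(\ell)$ and put $\Gamma=U\varepsilon^{\gamma'}$. If $\ell<1$, put $\Gamma=0$. There are $c,C,\varepsilon_0>0$, depending only on these fixed numbers, with the following property.*

*Suppose that $\varepsilon\le\varepsilon_0$, that $\Gamma\le1$, and that $L(1+\tau(\lambda)^{-2})\le\ell$ for all $\lambda$. Then every $(L,\varepsilon)$-accurate model satisfies*

$$\mathrm{KL}(p\|q)\le C\int_{\lambda_0}^{\lambda_1}e^{-c\int_\lambda^{\lambda_1}\tau^2}\Big(\tau+\frac1\tau\Big)^2\varepsilon_\lambda^2\,d\lambda+\Gamma, \tag{4}$$

$$\mathrm{KL}(p\|q)\le\frac{1+\eta}{2}\,C_P\,\sup_\lambda\,(1+\tau^{-2})^2\,\varepsilon^2+\Gamma, \tag{5}$$

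$$\mathrm{TV}(p,q)\le C\varepsilon+\Gamma. \tag{6}$$

Appendix A contains the proof.

**Remark 1.** The constants do not depend on $d$, on the horizon $\lambda_1-\lambda_0$, or on $\sup\tau$. In the borderline case $\ell=1$, one may apply the theorem with any $\ell>1$, so every exponent $\gamma'$ is available.

## 5 The Error That Noise Cannot Repair

### 5.1 A matching example for every data distribution

The model below has error at most $\varepsilon$ until time $U_1$. After that, its error decays doubly exponentially. The damage nevertheless survives any amount of further noise.

**Theorem 5.1 (Lower bound).** *Fix $B\ge0$, $L>0$, $\tau_0>0$, $\ell>1$ and $\gamma'>\gamma(\ell)$. There are $U_0,\varepsilon_0>0$, depending only on these numbers, with the following property.*

*Take any $d\ge1$, any data distribution satisfying Assumption 3.1, and any schedule with $\tau\ge\tau_0$ and $L(1+\tau^{-2})\ge\ell$. Let $\varepsilon\le\varepsilon_0$ and $U_0\le U_1\le U$. Then there is an $(L,\varepsilon)$-accurate model, whose error is a gradient field, such that*

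$$\varepsilon_u\le\varepsilon^{\exp((\ell-1)(u-U_1))}\quad\text{for }u\ge U_1,$$

$$\min\{\mathrm{KL}(p\|q),\mathrm{TV}(p,q)\}\ge\min\{1/2,\ U_1\varepsilon^{\gamma'}\}.$$

*If $U_1\varepsilon^{\gamma'}\ge1$, then $\mathrm{TV}(p,q)=1-o(1)$ as $\varepsilon\to0$.*

The error is a single rectified linear unit. It is constructed in Appendix B.

### 5.2 Comparison with other bounds

**The bound of Xue et al. [1].** For constant $\tau$ and $\varepsilon_\lambda=\varepsilon$, the right side of (2) is at least $U\varepsilon^2/4$. Under the hypotheses of Theorem 4.1, it can be replaced by $O(\varepsilon^2)+U\varepsilon^{\gamma(\ell)-o(1)}$, where $\gamma(\ell)>2$.

**The bound of Giapitzakis et al. [6].** At $\tau=1$ and a fixed stopping level, their horizon $T$ equals $U$ up to an additive constant, and their error level equals ours up to a constant factor. For bounded data and Lipschitz errors, (6) replaces their term $\varepsilon^2T$ by $\varepsilon^{4L/(2L-1)-o(1)}T$ when $L>1/2$. It removes the term when $L<1/2$. By Theorem 5.1, both the exponent and the threshold are optimal. Their theorem covers more distributions, has no dependence on $L$, and has a better constant in the term linear in $\varepsilon$.

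**Discounted bounds.** Let $U\to\infty$ in Theorem 5.1 with $\varepsilon$ and $U_1$ fixed. Every exponentially discounted integral of $\varepsilon_u^2$ tends to zero, but the output error does not. So for $\ell>1$, no bound consisting only of such an integral holds uniformly in the horizon.

## 6 Consequences for the Choice of Noise Scale

In this section $\tau$ is constant. Let $\mathcal W$ be the supremum of $\mathrm{KL}(p\|q)$ over all $(L,\varepsilon)$-accurate models. The proofs are in Appendix C.

### 6.1 The largest usable noise scale

**Corollary 6.1.** *Fix the data distribution, the interval $[\lambda_0,\lambda_1]$, $L>1$ and $\kappa>0$. Let $\tau=\varepsilon^{-\kappa}$. As $\varepsilon\to0$:*

| Range of $\kappa$ | Worst-case error |
|---|---|
| $\kappa<\frac1{L-1}$ | $\mathcal W=\Theta(\varepsilon^2)$ |
| $\frac1{L-1}\le\kappa<\frac L{L-1}$ | $\mathcal W=\varepsilon^{\frac{2L}{L-1}-2\kappa+o(1)}$ |
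| $\kappa>\frac L{L-1}$ | the worst-case total variation tends to $1$ |

*If $0<L\le1$, then $\mathcal W=\Theta(\varepsilon^2)$ for every $\kappa>0$.*

In all these cases, (2) gives only $O(\varepsilon^{2-2\kappa})$.

### 6.2 Noise scales above one can be better

**Corollary 6.2.** *Let $\boldsymbol x_0=0$, so that the target is Gaussian. Fix $L,\tau>0$ and let $\lambda_1-\lambda_0=\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$\mathcal W=\big(\tfrac12+o(1)\big)(1+\tau^{-2})^2\varepsilon^2 .$$

The leading constant decreases strictly in $\tau$. At $\tau=1$ it is four times its infimum. The next corollary gives a qualitative gap on a single model.

**Corollary 6.3.** *Fix $B$, $1/2<L<1$, $\tau_+>\sqrt{L/(1-L)}$ and $\gamma'>4L/(2L-1)$. Let $\varepsilon$ be sufficiently small and $\Lambda=\lambda_1-\lambda_0$ sufficiently large in terms of these numbers. For every data distribution satisfying Assumption 3.1, there is one $(L,\varepsilon)$-accurate model with*

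$$\mathrm{KL}(p\|q)\ge\tfrac12\min\{1,\Lambda\varepsilon^{\gamma'}\}\ \text{ at }\tau=1,\qquad \mathrm{KL}(p\|q)\le C\varepsilon^2e^{-c\Lambda}\ \text{ at }\tau=\tau_+ .$$

## 7 Conclusions

For bounded data with early stopping and small Lipschitz errors, the number $\ell=L(1+\tau^{-2})$ decides what noise can repair. Below one, every error is forgotten. Above one, the worst-case permanent damage accrues at rate $\varepsilon^{2\ell/(\ell-1)+o(1)}$ per unit of injected noise. Raising $\tau$ lowers $\ell$, a benefit that (2) does not register.

The results are asymptotic in $\varepsilon$, and the constants deteriorate quickly with $B$. They do not include discretization error. The example uses an unbounded denoiser, so it does not apply to samplers that clip the model's output. We have not determined the subpolynomial factor in the permanent term.

## Appendix A. Proof of the Upper Bound

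### A.1 Preliminary

Let $\nu_\mu=\mathcal N(\mu,I)$ and $\nu=\nu_0$. Let $\xi$ be a standard normal scalar and $\Psi(x)=\mathbb P(\xi>x)$. For a probability measure, write $\mathrm{Ent}(F)=\int F\log(F/\int F)$. Each $p_u$ is a mixture of measures $\nu_\mu$ with $|\mu|\le B$. We use four known facts.

- **(F1)** $\mathrm{Ent}_{\nu_\mu}(f^2)\le2\int|\nabla f|^2d\nu_\mu$ [15].
- **(F2)** If a closed set has $\nu_\mu$-measure at least $1-\Psi(x)$, its closed $s$-neighbourhood has measure at least $1-\Psi(x+s)$ [16].
- **(F3)** If $\nu_{\mu'}(E)\le\Psi(x)$, then $\nu_\mu(E)\le\Psi(x-|\mu-\mu'|)$. This is the Neyman–Pearson lemma.
- **(F4)** $\mathrm{Ent}_{p_u}(f^2)\le2C_B\int|\nabla f|^2dp_u$, where $C_B$ depends only on $B$ [17]. In particular, $C_P\le C_B$.

Constants $c,C$ may change from line to line. They depend only on the numbers fixed in Theorem 4.1 and on any auxiliary level $k$ in use. All $o(\cdot)$ terms refer to $\varepsilon\to0$. They are uniform in the time, dimension, data, schedule and model.

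We may assume that $e$ is smooth and compactly supported in $z$. To see this, project its values onto a large ball, multiply by a slowly varying cutoff, mollify, and rescale by a factor tending to one. This gives $(L,\varepsilon)$-accurate models that converge locally uniformly, with a common linear growth bound. Their profiles $\varepsilon_\lambda$ converge uniformly and their output laws converge weakly. Both KL and TV are weakly lower semicontinuous, so the bounds pass to the limit.

Let $q_u$ be the law of (3) at time $u$. Put $A_u=\|a_u\|_{L^2(p_u)}$ and $\bar A=\sup_uA_u$. Then $a_u$ is $\ell$-Lipschitz, $w_u\le\ell/L$ and $\bar A\le\ell\varepsilon/L$.

**Lemma A.1 (Dissipation identity).** *Let $h=q_u/p_u$, and let $\Phi$ have a locally Lipschitz derivative on $(0,\infty)$. Away from the jumps of $\tau$,*

$$\frac d{du}\int\Phi(h)\,dp_u=-\int\Phi''(h)\big(|\nabla h|^2-h\,a_u\cdot\nabla h\big)\,dp_u. \tag{7}$$

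*The same identity holds with $\nu$ in place of $p_u$ and $w_um_u+a_u$ in place of $a_u$, if $\Phi,\Phi',\Phi''$ grow at most polynomially in $h+1/h$.*

*Proof.* Let $v^0=-z+w_um_u$. The Fokker–Planck equations for $p_u$ and $q_u$ give

$$\partial_uh=\Delta h+(2\nabla\log p_u-v^0-a_u)\cdot\nabla h-(\operatorname{div}a_u+a_u\cdot\nabla\log p_u)h,\qquad h_0=1.$$

The drift has bounded derivatives, and the potential is smooth with compact support. By the Feynman–Kac formula, $h$ is bounded above and away from zero on $[0,U]$, and has bounded spatial derivatives. We may therefore differentiate and integrate by parts, which gives (7).

For the second claim, $\nu$ is stationary for the drift $-z$. The ratio $p_u/\nu$, its reciprocal and its derivatives grow at most exponentially, so the same computation applies. ∎

### A.2 Outline of the Proof

We cut off the error just before it could overcome the restoring force. The truncated error is then dominated by the dissipation (Lemma A.2). The truncated sampler rarely reaches the cutoff, at any time (Lemma A.3), so truncation changes the law by only $o(\Gamma)$ in KL (Lemma A.4). Together these facts bound the mass on which $q_u/p_u$ is noticeably above one (Lemma A.5). That mass is the only obstruction to the decay of $\mathrm{KL}(p_u\|q_u)$.

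Set

$$\zeta=\frac1{\log(1/\varepsilon)},\qquad R=\Psi^{-1}\Big(\frac{\ell^2\varepsilon^2}{L^2\zeta^2}\Big)-2B,\qquad\text{so that}\quad R^2=(4+o(1))\log(1/\varepsilon).$$

If $\ell<1$, put $\rho=(1-\ell)/2$ and $\tilde a=a$. If $\ell>1$, define for $\rho\in(0,1/2)$

$$s_*=\frac{(1-2\rho)R}{\ell-1+2\rho},\qquad x_*=R+s_*,\qquad I_*=\frac{(1-\rho)x_*^2-\ell s_*^2}{2}.$$

The ratio $4I_*/R^2$ depends only on $\rho$ and $\ell$, and it tends to $\gamma(\ell)$ as $\rho\to0$. Fix $\rho$ so that this ratio exceeds $\gamma'$. Then

$$R^2e^{-I_*}=o(\varepsilon^{\gamma'}). \tag{8}$$

Since $\ell s_*=(1-2\rho)x_*$, we also have

$$b(x):=\ell\min\{(x-R)_+,s_*\}\le(1-2\rho)x\qquad(x\ge0). \tag{9}$$

Let $\tilde a=\chi(|a|)a$, where $\chi$ is a smooth function into $[0,1]$ that equals $1$ on $[0,\zeta+\ell s_*]$ and vanishes beyond $\ell s_*+2$.

In both cases, let $\tilde q_u$ be the law of (3) with $\tilde a$ in place of $a$. Lemma A.1 applies to $\tilde q_u$ as well.

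### A.3 Lemmas for the Proof

**Lemma A.2 (Tails and form bound).** *For $|\mu|\le B$ and $s\ge0$,*

$$\nu_\mu(|a_u|>\zeta+\ell s)\le\Psi(R+s). \tag{10}$$

*For every bounded Lipschitz $f$,*

$$\int|\tilde a_u|^2f^2\,dp_u\le4(1-2\rho)\int|\nabla f|^2dp_u+o(1)\int f^2dp_u. \tag{11}$$

*Proof.* Markov's inequality gives $p_u(|a_u|>\zeta)\le\Psi(R+2B)$. Some mixture component satisfies the same bound, so (F3) gives (10) for $s=0$. On the $s$-neighbourhood of $\{|a_u|\le\zeta\}$ we have $|a_u|\le\zeta+\ell s$. Thus (F2) gives (10) for all $s$.

By (10), $|a_u|$ under $\nu_\mu$ is stochastically dominated by $\zeta+\ell(\xi-R)_+$. Using (9) when $\ell>1$, it follows that $|\tilde a_u|$ is dominated by the variable equal to $\zeta$ on $\{\xi\le R\}$ and to $(1-2\rho)\xi+2$ on $\{\xi>R\}$. For $V=|\tilde a_u|^2/(2(1-2\rho))$, this yields

$$\int e^Vd\nu_\mu\le e^{C\zeta^2}+C\,\mathbb E\big[e^{(1-2\rho)\xi^2/2+2\xi};\ \xi>R\big]=1+o(1).$$

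The Gibbs variational inequality gives $\int Vf^2\le\mathrm{Ent}(f^2)+(\int f^2)\log\int e^V$ under $\nu_\mu$. With (F1), this proves (11) for $\nu_\mu$. Now average over the mixture. ∎

**Lemma A.3 (Confinement).** *Let $\ell>1$ and put $\beta(x)=b(x)+\rho x$. For small $\varepsilon$, all $u$ and all $x\ge0$,*

$$\nu(E)\le e^{-x^2/2}\quad\Longrightarrow\quad\tilde q_u(E)\le C\exp\Big(-\int_0^x(t-\beta(t))\,dt\Big). \tag{12}$$

*Proof.* **Step 1: the functional.** By (9), $\rho x\le\beta(x)\le(1-\rho)x$. Put $Y(x)=\int_0^x\beta$. Define $\phi:\mathbb R\to\mathbb R$ by

$$\phi(Y(x))=x^2/2\quad(x\ge0),\qquad\phi(y)=y/\rho\quad(y<0).$$

Its derivative $r=\phi'$ equals $1/\rho$ for $y\le Y(R)$, and it equals $x/\beta(x)$ at $y=Y(x)$ for $x>0$. For almost every $x>R$ we have $r'=(\beta-x\beta')/\beta^3$. Hence

$$\frac1{1-\rho}\le r\le\frac1\rho,\qquad|r'|\le CR^{-2}.$$

Let $\Phi(H)=e^{\phi(\log H)}$. Then $\Phi(H)\le H^{1/\rho}$, the ratio $\Phi(H)/H$ is increasing, and $H^2\Phi''=(r^2-r+r')\Phi>0$.

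Take $H=\tilde q_u/\nu$ and $S(u)=\int\Phi(H)\,d\nu$. We will show that $S$ stays bounded. In Steps 2–4, $y=\log H$ and $x=Y^{-1}(y_+)$ are functions of $z$.

**Step 2: the derivative.** Put $v=w_um_u+\tilde a_u$. By Lemma A.1 and $2v\cdot\nabla y\le|v|^2+|\nabla y|^2$,

$$S'\le-\frac12\int(r^2-r+r')\,\Phi\,\big(|\nabla y|^2-|v|^2\big)\,d\nu .$$

Define $G>0$ by $G^2=(1-1/r)\Phi(H)$, and put $N=\int G^2d\nu$. Then $\rho\Phi\le G^2\le\Phi$, so $\rho S\le N\le S$. The bound on $r'$ gives

$$(r^2-r+r')\Phi=(1+o(1))r^2G^2,\qquad\nabla G=(1+o(1))\tfrac r2G\,\nabla y .$$

Therefore (F1) implies

$$S'\le-(1-o(1))\,\mathrm{Ent}_\nu(G^2)+\big(\tfrac12+o(1)\big)\int r^2|v|^2G^2\,d\nu. \tag{13}$$

**Step 3: the drift term.** Let $s(z)=(|a_u(z)|-\zeta)_+/\ell$. By (10), $s$ under $\nu$ is stochastically dominated by $(\xi-R)_+$. Call $z$ *exceptional* if $s>0$ and $x\le R+s-1$.

At exceptional points, $G^2\le e^{(R+s-1)^2/2}$. Also $r|v|\le CR$ everywhere. So these points contribute to the last integral in (13) at most

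$$CR^2\,\mathbb E\big[e^{(\xi-1)^2/2};\ \xi>R\big]\le CR^2e^{-R}=o(1).$$

At all other points, $s\le(x-R)_++1$, and hence $|v|\le C+b(x)$. The function $b$ vanishes for $x\le R$. For $x>R$ we have $rb=x(1-\rho x/\beta)\le(1-\rho)x$. Thus at these points

$$r^2|v|^2\le C+(1-\rho)\,x^2\,\mathbf 1_{\{x>R\}} .$$

Suppose now that $S\le R$. On $\{x>R\}$,

$$\log(G^2/N)\ge x^2/2+\log(\rho/R)\ge(1-o(1))\,x^2/2 .$$

Since $t\log t\ge-1$ for $t>0$, the integral of $G^2\log(G^2/N)$ over this set is at most $\mathrm{Ent}_\nu(G^2)+N$. Substituting into (13), we obtain for small $\varepsilon$

$$S'\le-\frac\rho2\,\mathrm{Ent}_\nu(G^2)+CN+1\qquad\text{whenever }S\le R. \tag{14}$$

**Step 4: closing the estimate.** We have $\int G^{2\rho}d\nu\le\int H\,d\nu=1$. So under the probability measure $G^2\nu/N$, the mean of $G^{-2(1-\rho)}$ is at most $1/N$. By Jensen's inequality, the mean of $\log G^2$ is at least $(\log N)/(1-\rho)$. Hence

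$$\mathrm{Ent}_\nu(G^2)\ge\rho N\log N\qquad\text{when }N\ge1.$$

Since $N\ge\rho S$, (14) now gives a constant $S_*$ such that $S'<0$ whenever $S_*\le S\le R$. By convexity,

$$S(0)\le\sup_{|\mu|\le B}\int(\nu_\mu/\nu)^{1/\rho}\,d\nu\le e^{B^2/(2\rho^2)} .$$

Enlarge $S_*$ to exceed this number, and take $\varepsilon$ so small that $R>S_*$. By continuity, $S(u)\le S_*$ for all $u$.

**Step 5: the tail bound.** Let $x$ and $E$ be as in (12). Split $E$ according to whether $H\le e^{Y(x)}$. Since $\Phi(H)/H$ is increasing,

$$\tilde q_u(E)\le e^{Y(x)}\nu(E)+e^{Y(x)-x^2/2}S(u)\le(1+S_*)\,e^{Y(x)-x^2/2}.$$

This is (12). ∎

**Lemma A.4 (Cost of truncation).** *$\mathrm{KL}(\tilde q_u\|q_u)=o(\Gamma)$ for all $u\le U$.*

*Proof.* For $\ell<1$ the two laws coincide. Let $\ell>1$. We have $\int_0^{x_*}(t-\beta(t))\,dt=I_*$ and $t-\beta(t)\ge\rho t$. So (10) and (12) give

$$\tilde q_u\big(|a_u|>\zeta+\ell(s_*+t)\big)\le Ce^{-I_*-\rho Rt}\qquad(t\ge0).$$

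Also $|a-\tilde a|\le|a|\,\mathbf 1_{\{|a|>\zeta+\ell s_*\}}$. Integrating the tail yields $\int|a_u-\tilde a_u|^2d\tilde q_u\le CR^2e^{-I_*}$. By Girsanov's theorem and (8),

$$\mathrm{KL}(\tilde q_u\|q_u)\le\frac14\int_0^u\!\!\int|a_s-\tilde a_s|^2\,d\tilde q_s\,ds=o(U\varepsilon^{\gamma'}).\qquad∎$$

**Lemma A.5 (Excess mass).** *Fix $k>1$ and put $X_u(k)=\int(q_u-kp_u)_+\,dz$. Then*

$$X_u(k)\le C\int_0^ue^{-c(u-s)}A_s^2\,ds+o(\Gamma), \tag{15}$$

$$X_u(k)=o(\varepsilon^2)+o(\Gamma). \tag{16}$$

*Proof.* Let $h=\tilde q_u/p_u$. For a fixed level $j>1$, define

$$\Phi_j(h)=\big(h\log(h/j)-h+j\big)\mathbf 1_{\{h>j\}},\qquad \mathcal E_j=\int\Phi_j(h)\,dp_u,\qquad f=(\sqrt h-\sqrt j)_+ .$$

Unmarked integrals in this proof are against $p_u$. Since $\Phi_j''=\mathbf 1_{\{h>j\}}/h$, Lemma A.1 gives

$$\mathcal E_j'\le-2\int|\nabla f|^2+\frac12\int_{h>j}|\tilde a_u|^2(f+\sqrt j)^2 .$$

Use $(f+\sqrt j)^2\le f^2/(1-\rho)+j/\rho$, then (11) and $1-2\rho\le(1-\rho)^2$. This gives

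$$\mathcal E_j'\le-2\rho\int|\nabla f|^2+o(1)\int f^2+C\int_{h>j}|a_u|^2 .$$

Since $p_u(h>j)\le1/j$, we have $(\int f)^2\le j^{-1}\int f^2$. The Poincaré inequality therefore gives $\int f^2\le C\int|\nabla f|^2$.

Next, $\Phi_j(h)\le Cf^2\log(e+f^2)$ and $\int f^2\le1$. Apply $t\log(e+t)\le t\log t+e$ to $t=f^2/\int f^2$, and then apply (F4):

$$\mathcal E_j\le C\Big(\mathrm{Ent}_{p_u}(f^2)+\int f^2\Big)\le C\int|\nabla f|^2 .$$

Combining these estimates, for small $\varepsilon$,

$$\mathcal E_j'\le-c\,\mathcal E_j+C\int_{h>j}|a_u|^2,\qquad\mathcal E_j(0)=0. \tag{17}$$

In particular, $\mathcal E_j(u)\le C\int_0^ue^{-c(u-s)}A_s^2\,ds\le C\varepsilon^2$.

Fix $1<k_1<k_2<k_3<k$. We have $(h-k_3)_+\le C\Phi_{k_2}(h)$, and $(g-k/k_3)_+\le C(g-1-\log g)$ for $g>0$. Taking $g=q_u/\tilde q_u$ gives

$$X_u(k)\le\int(g-k/k_3)_+\,d\tilde q_u+\frac k{k_3}\int(h-k_3)_+\le C\,\mathrm{KL}(\tilde q_u\|q_u)+C\,\mathcal E_{k_2}(u).$$

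With Lemma A.4, this proves (15).

For (16), it remains to show that the source term in (17) is $o(\varepsilon^2)$ when $j=k_2$. First, $p_u(h>k_2)\le C\mathcal E_{k_1}\le C\varepsilon^2$. Fix $t>0$ and let $F=(|a_u|-t)_+$. Then

$$\int_{h>k_2}|a_u|^2\le Ct^2\varepsilon^2+2\int F^2 .$$

Put $\pi_t=p_u(F>0)$, so that $\pi_t\le C\varepsilon^2/t^2$. By Jensen's inequality, (F4) and $|\nabla F|\le\ell\,\mathbf 1_{\{F>0\}}$,

$$\log(1/\pi_t)\int F^2\le\mathrm{Ent}_{p_u}(F^2)\le C\pi_t .$$

So $\int F^2=o(\varepsilon^2)$ for each fixed $t$. Since $t$ is arbitrary, the source term is $o(\varepsilon^2)$. ∎

### A.4 Proof of Theorem 4.1

Let $y=\log(q_u/p_u)$, $K_u=\mathrm{KL}(p_u\|q_u)=-\int y\,dp_u$ and $J_u=\|\nabla y\|_{L^2(p_u)}$. Lemma A.1 with $\Phi=-\log$ gives

$$K_u'\le A_uJ_u-J_u^2,\qquad K_0=0. \tag{18}$$

For $k>1$, the function $y\mapsto\min\{e^y,k\}-ky^2/2$ is concave. Also $\int\min\{e^y,k\}\,dp_u=1-X_u(k)$. Jensen's inequality therefore gives $1-X_u(k)\le e^{-K_u}+\frac k2\mathrm{Var}_{p_u}(y)$. By the Poincaré inequality,

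$$J_u^2\ge\frac2{kC_P}\big(1-e^{-K_u}-X_u(k)\big). \tag{19}$$

**Proof of (5).** By (18), $K_u$ decreases whenever $J_u>\bar A$. Hence (19) implies, for all $u$,

$$1-e^{-K_u}\le\frac k2C_P\bar A^2+\sup_sX_s(k).$$

Take $k=1+\eta/2$. By (16) and $\Gamma\le1$, the right side is $o(1)$. So

$$K_u\le(1+o(1))\tfrac k2C_P\bar A^2+o(\varepsilon^2)+o(\Gamma).$$

Since $\bar A\le\varepsilon\sup_uw_u$ and $C_P\sup_uw_u^2\ge1$, this proves (5).

**Proof of (4).** We have just shown that $K_u\le1$, so $1-e^{-K_u}\ge K_u/2$. By (18), $K_u'\le(A_u^2-J_u^2)/2$. Now (19) with $k=2$ gives

$$K_u'\le-cK_u+\tfrac12A_u^2+CX_u(2).$$

Insert (15) and integrate. With a smaller $c$, we get $K_U\le C\int_0^Ue^{-c(U-s)}A_s^2\,ds+o(\Gamma)$. Since $A_u^2\,du=(\tau+1/\tau)^2\varepsilon_\lambda^2\,d\lambda$, this proves (4).

**Proof of (6).** We discard the excess mass and apply the adjoint argument of [6] on a final window of length $n=\min\{U,C_P\log(1/\varepsilon)\}$.

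Let $q^\flat=\min\{q_{U-n},2p_{U-n}\}$. Its mass is $1-X$, where $X=X_{U-n}(2)$. Let $P^\flat$ and $Q^\flat$ be the path measures of (3) on $[U-n,U]$ started from $q^\flat$, without and with the error $a$ respectively. The marginals of $P^\flat$ are at most $2p_u$.

By Girsanov's theorem, $D=dQ^\flat/dP^\flat=\exp(M-\langle M\rangle/2)$, where $M=2^{-1/2}\int a\cdot dW$. In the identity

$$D-1-M=(D-1-\log D)-\langle M\rangle/2,$$

both $D-1-\log D$ and $\langle M\rangle/2$ are nonnegative. They have the same $P^\flat$-integral, which is at most $n\bar A^2/2$.

Take a smooth compactly supported $f$ with values in $[0,1]$. Let $f_u(z)$ be the expectation of $f(Z_U)$ given $Z_u=z$ under the error-free dynamics. By Itô's formula, $\int f(Z_U)M\,dP^\flat=\int\!\!\int a_u\cdot\nabla f_u\,du\,dP^\flat$. Therefore

$$\Big|\int f(Z_U)\,dQ^\flat-\int f_{U-n}\,dq^\flat\Big|\le\frac{n\bar A^2}2+2\bar A\int_{U-n}^U\|\nabla f_u\|_{L^2(p_u)}\,du .$$

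The variance $V_u=\mathrm{Var}_{p_u}f_u$ satisfies $V_u'=2\|\nabla f_u\|_{L^2(p_u)}^2\ge2V_u/C_P$ and $V_U\le1/4$. Thus $\|\nabla f_u\|_{L^2(p_u)}\le\sqrt{C_P}\,(\sqrt{V_u})'$, and the last integral is at most $\sqrt{C_P}/2$.

If $n<U$, the same differential inequality gives

$$\Big|\int f_{U-n}\,dq^\flat-(1-X)\int f\,dp\Big|\le2\sqrt{V_{U-n}}\le e^{-n/C_P}=\varepsilon .$$

If $n=U$, the left side is zero. Restoring the discarded mass, we obtain

$$\mathrm{TV}(p,q)\le X+\tfrac12n\bar A^2+\sqrt{C_P}\,\bar A+\varepsilon .$$

By (16), this proves (6). ∎

## Appendix B. Proof of the Lower Bound

Write $\gamma=\gamma(\ell)$ and $\omega=(\ell-1)/2$, so that $\omega\gamma=\ell$. Fix $\gamma''$ with $\gamma<\gamma''<\min\{\gamma',\gamma+1\}$.

**The model.** Fix a unit vector $\mathbf n$, and put

$$R_0=2\sqrt{\log\frac{1+L}\varepsilon},\qquad\psi_u=e^{\omega(u-U_1)_+},\qquad e_u(z)=L\,\big(z\cdot\mathbf n-B-R_0\psi_u\big)_+\,\mathbf n .$$

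This is an $L$-Lipschitz gradient field. Under $p_u$, the coordinate $z\cdot\mathbf n$ is at most $B$ plus a standard normal variable $\xi$. Hence

$$\varepsilon_u^2\le L^2\,\mathbb E(\xi-R_0\psi_u)_+^2\le L^2e^{-R_0^2\psi_u^2/2}\le\varepsilon^{2\psi_u^2}.$$

This is the error profile claimed in Theorem 5.1.

**Reduction to one dimension.** Let $B'=(1+\tau_0^{-2})B$, so that $|w_um_u|\le B'$. In this appendix, put $R=R_0+B+B'$. Then $R^2=(4+o(1))\log(1/\varepsilon)$.

When the process $(Z_u\cdot\mathbf n+B')/R$ has value $y$, its drift is at least $-y+\ell(y-\psi_u)_+$, by (3). The noise is additive, so pathwise comparison shows that this process dominates the solution of

$$dY=\big[-Y+\ell(Y-\psi_u)_+\big]du+\frac{\sqrt2}R\,d(W\cdot\mathbf n),\qquad Y_0=\xi/R .$$

Here $\xi$ is the Gaussian part of $Z_0\cdot\mathbf n$. In turn, $Y$ dominates a stationary Ornstein–Uhlenbeck process with variance $R^{-2}$. Thus $\mathbb P(Y_u<-1)\le\Psi(R)$ for every $u$.

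**Crossing the barrier.** Before time $U_1$, the drift of $Y$ is $-V'(Y)$, where $V(y)=y^2/2-\ell(y-1)_+^2/2$. This potential has a local minimum at $0$ and a local maximum at $\gamma/2$, with $V(\gamma/2)-V(0)=\gamma/4$.

We use the Freidlin–Wentzell lower bound [18]. Let $\varphi$ be an absolutely continuous path on a fixed interval, and start the diffusion at $\varphi(0)$. As $R\to\infty$, it stays in any fixed uniform neighbourhood of $\varphi$ with probability at least

$$\exp\Big(-\frac{R^2}4\int|\varphi'+V'(\varphi)|^2\,du-o(R^2)\Big).$$

Choose $\varphi$ as follows.

1. Follow the drift from $-1$ to just below $0$.
2. Cross $0$ at unit speed.
3. Follow $\varphi'=V'(\varphi)$ to just below $\gamma/2$.
4. Cross $\gamma/2$ at unit speed.
5. Follow the drift to $\gamma+3$.

In the action $\frac14\int|\varphi'+V'(\varphi)|^2$, the third piece costs at most $\gamma/4$. The two crossings cost arbitrarily little, and the other pieces cost nothing.

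Let $U_0$ be the duration of this path. With sufficiently short crossings and small $\varepsilon$, the process started at $-1$ exceeds $\gamma+2$ at time $U_0$ with probability at least $\varepsilon^{\gamma''}$. By comparison, the same holds from every starting point above $-1$.

Let $P_j$ be the probability that $Y_{iU_0}>\gamma+2$ for some $1\le i\le j$. Put $n=\lfloor U_1/U_0\rfloor\ge U_1/(2U_0)$. For $j<n$, the Markov property gives

$$P_{j+1}-P_j\ge\varepsilon^{\gamma''}\big(1-\Psi(R)-P_j\big).$$

Therefore $P_n\ge(1-\Psi(R))\big(1-e^{-n\varepsilon^{\gamma''}}\big)$.

**No return.** Let $\hat Y=Y/\psi$. While $\hat Y\ge\gamma+1$, its drift is at least

$$(\ell-1-\omega)\hat Y-\ell=\omega(\hat Y-\gamma)\ge\omega,$$

and its diffusion coefficient is at most $\sqrt2/R$. So $\exp(-\omega R^2\hat Y)$, started above level $\gamma+2$ and stopped at level $\gamma+1$, is a supermartingale. The probability of ever returning to $\gamma+1$ is thus at most $e^{-\omega R^2}=o(1)$.

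**Conclusion.** Let $E=\{z:z\cdot\mathbf n\ge(\gamma+1)R-B'\}$. The preceding steps and the Gaussian tail bound give

$$q(E)\ge(1-o(1))\big(1-e^{-n\varepsilon^{\gamma''}}\big),\qquad p(E)\le\Psi\big((\gamma+1)R_0\big)\le\varepsilon^{2(\gamma+1)^2}=o(q(E)).$$

Now $\mathrm{TV}(p,q)\ge q(E)-p(E)$, and

$$\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2\ge\big(\sqrt{q(E)}-\sqrt{p(E)}\big)^2 .$$

Both are at least $(1-o(1))\,q(E)$. Finally, $n\varepsilon^{\gamma''}/(U_1\varepsilon^{\gamma'})\ge\varepsilon^{\gamma''-\gamma'}/(2U_0)\to\infty$. This gives the two remaining claims of Theorem 5.1. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 6.1

Here $U=(\lambda_1-\lambda_0)\varepsilon^{-2\kappa}$, and $L(1+\tau^{-2})$ decreases to $L$ as $\varepsilon\to0$.

Let $L>1$. Theorem 4.1 applies with any fixed $\ell>L$, and hence with any exponent below $\gamma(L)$. Theorem 5.1 applies with $\ell=L$, $U_1=U$ and any exponent above $\gamma(L)$. If $L\le1$, Theorem 4.1 applies with $\ell$ close to $1$ and $\gamma'>2+2\kappa$. These facts give every claim except the lower bound $\mathcal W\ge c\varepsilon^2$.

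For that bound, put

$$v_u=\frac{\varepsilon(1-e^{-u})}{1+B^2}\,\mathbf n,\qquad e_u(z)=m_u(z-v_u)-m_u(z)+\frac{v_u+v_u'}{w}.$$

Then $|e_u|\le\varepsilon$, and $e_u$ is $8B^3\varepsilon$-Lipschitz. So the model is $(L,\varepsilon)$-accurate for small $\varepsilon$. By (3), the sampler is the error-free sampler translated by $v_u$. In particular, $q$ is $p$ translated by $v_U$.

Let $\bar z$ be the mean of $z\cdot\mathbf n$ under $p$. Its variance is at most $1+B^2$. By the Cauchy–Schwarz inequality,

$$|v_U|^2=\Big(\int(z\cdot\mathbf n-\bar z)(q-p)\Big)^2\le\big(4(1+B^2)+2|v_U|^2\big)\int(\sqrt p-\sqrt q)^2 .$$

Since $U\ge1$ for small $\varepsilon$, this gives $\mathrm{KL}(p\|q)\ge c\varepsilon^2$. ∎

### C.2 Proof of Corollary 6.2

Here $C_P=1$ and $U=\tau^2\log(1/\varepsilon)$. Choose $\ell>\max\{1,L(1+\tau^{-2})\}$ and $2<\gamma'<\gamma(\ell)$. Then $\Gamma=o(\varepsilon^2)$, and (5) gives the upper bound because $\eta$ is arbitrary.

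For the lower bound, take the constant error $e=\varepsilon\mathbf n$. By (3), $q=\mathcal N\big(w\varepsilon(1-e^{-U})\mathbf n,\,I\big)$. So $\mathrm{KL}(p\|q)=w^2\varepsilon^2(1-e^{-U})^2/2$, where $w=1+\tau^{-2}$. ∎

### C.3 Proof of Corollary 6.3

Take the model of Theorem 5.1 for $\tau=1$, $\ell=2L$ and $U_1=\Lambda/2$. This gives the lower bound.

Write $s=\lambda-\lambda_0$. For $\varepsilon\le1/e$, the profile of this model satisfies $\varepsilon_\lambda^2\le\varepsilon^2e^{-(2L-1)(s-\Lambda/2)_+}$. Since $L(1+\tau_+^{-2})<1$, the bound (4) applies at $\tau_+$ with $\Gamma=0$. For some $c'>0$, it gives

$$\mathrm{KL}(p\|q)\le C\varepsilon^2\int_0^\Lambda e^{-c'(\Lambda-s)-c'(s-\Lambda/2)_+}\,ds\le C\varepsilon^2\Lambda e^{-c'\Lambda/2}\le C\varepsilon^2e^{-c\Lambda}.\qquad∎$$
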